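\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\title{\sffamily\bfseries The Length of the Head Hierarchy\\ in Single-Layer Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On inputs of a fixed length, for how long does one more attention head keep adding power? Rajaraman, Sundaram, and Tesfaye used parity to separate the first $n$ levels of the head hierarchy on $n$ bits, in a one-layer attention-only model. They also showed that the hardest functions need between $\Omega(2^n/n^2)$ and $2^n$ heads. We prove that the hierarchy has no gaps, and that at polynomial precision it has $\Theta(2^n/(n\log n))$ levels.

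The main step is a construction that computes every $n$-bit Boolean function with $O(2^n/(n\log n))$ heads, using an additive embedding of dimension $n+2$. A head has only $O(n)$ parameters, so each parameter stores $\Omega(\log n)$ bits of the truth table on average. Conversely, if the output must survive relative errors of $2^{-p}$ in the values, then almost every function needs $\Omega(2^n/(n\log(n+p)))$ heads, whatever the dimension and the magnitude of the weights.

With no restriction on precision, the gap between the worst-case bounds shrinks from $n^2$ to $n/\log n$. In that setting we show that the fewest input bits on which $k+1$ heads outperform $k$ heads is $\log_2k+\Theta(\log\log k)$, compared with $k+1$ bits for parity.
\end{abstract}

\section{Introduction}

A hierarchy theorem says that more of a resource computes more functions. For Boolean circuits we also know where the hierarchy ends: by the work of Shannon and Lupanov, $\Theta(2^n/n)$ gates are necessary and sufficient for the hardest functions of $n$ bits~\cite{shannon,lupanov}. Rajaraman, Sundaram, and Tesfaye~\cite{rst} developed a corresponding theory for one layer of softmax attention, with heads in the role of gates. Their main theorem says that $(k+1)$-bit parity can be computed with $k+1$ heads and cannot be computed with $k$.

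This separation lengthens the input each time it adds a head. On $n$ bits it applies only up to $n$ heads, although most functions need exponentially many. We study the whole hierarchy at a fixed input length. Locating its last level amounts to finding the worst-case head complexity, which is posed as an open problem in~\cite{rst}.

\subsection{Summary of Results}

Call a model \emph{$p$-stable} if its decisions survive a relative error of $2^{-p}$ in each of its scalar values (Definition~\ref{def:stable}). By \emph{polynomial precision} we mean $p$-stability for a sufficiently large fixed polynomial $p=p(n)$.

\begin{itemize}
\item \textbf{The whole hierarchy on $n$ bits.} Every number of heads, up to the worst case, is the exact requirement of some $n$-bit function. At polynomial precision there are $\Theta(2^n/(n\log n))$ such levels (Theorem~\ref{thm:main}).

\item \textbf{A universal construction with $O(2^n/(n\log n))$ heads.} This improves the previous bound by a factor of order $n\log n$. It uses the restricted additive embedding, dimension $n+2$, and polynomial precision (Theorem~\ref{thm:upper}).

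\item \textbf{A matching lower bound for stable models.} Almost every function needs $\Omega(2^n/(n\log(n+p)))$ heads in a $p$-stable model, even with a joint embedding and real weights of any size (Theorem~\ref{thm:lower}).

\item \textbf{Separations on logarithmically many bits.} Without any stability assumption, $k+1$ heads outperform $k$ heads on $\log_2k+O(\log\log k)$ bits, and the order of the second term is optimal (Corollary~\ref{cor:arity}).
\end{itemize}

Two limitations should be kept in mind. Our separating functions, unlike parity, are not explicit. And for models with no stability requirement we improve only the upper bound, so a factor $n/\log n$ remains open there.

\subsection{Closest Prior Work}

Besides the parity hierarchy, \cite{rst} proves that $2^n$ additive heads compute every function, and that almost all functions need $\Omega(2^n/n^2)$ joint heads at any precision. Hsu and Xu~\cite{hsuxu} and Viswanathan, Dimitrov, Rocca, and Sirikonda~\cite{vdrs} show that the head complexity of a symmetric function equals its threshold degree. This extends the result on parity, but threshold degree never exceeds $n$. The second paper also characterizes additive heads as ratios of affine functions and gives the universal bound $2^n-1$, the best we know of in the literature.

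\subsection{Overview of Techniques}

\paragraph{No gaps (Section~\ref{sec:hierarchy}).} One extra head can change a function at one input. The usual proof of the circuit-size hierarchy (see~\cite{jukna}) then shows that no level is skipped. This part is easy, and the work lies in finding the last level.

\paragraph{Counting (Section~\ref{sec:lower}).} The counting argument of~\cite{rst} clears all $k$ denominators and applies Warren's theorem, at a cost of $O(n)$ bits per parameter. We split each parameter into an exponent and a mantissa. The relevant information in the unbounded exponents has a short encoding. Given that encoding, a stable model is described by polynomials of degree $O(n(n+p))$ in the mantissas.

\paragraph{Shared cancellation (Section~\ref{sec:products}).} A term of high order in the Taylor expansion of a head is a product of many free weights. Isolating it requires cancelling all terms of lower order. Many heads can share this cost, so each product costs about one head.

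\paragraph{Chains (Section~\ref{sec:slice} and Appendix~\ref{app:slice}).} After a common rescaling, a product can be concentrated on any chain of sets in which a few elements move steadily to the right. We build chains with linearly many steps and $n^{\Omega(1)}$ choices at each step. Each choice is used to match $\Theta(\log n)$ entries of the truth table.

\section{Preliminaries}

Logarithms are to base $2$ unless written $\ln$. Implied constants are absolute unless stated otherwise, and $n$ is assumed sufficiently large. We identify $x\in\{0,1\}^n$ with a subset of $[n]$. For a vector $w$ and a set $S$ we write $w^S=\prod_{i\in S}w_i$.

\subsection{The model}

We use the model of~\cite{rst}. The token types are $\cT=\{?\}\cup(\{0,1\}\times[n])$, where $?$ is the query. The input $x$ presents the tokens $\cT(x)=\{?\}\cup\{(x_i,i):i\in[n]\}$. Each $t\in\cT$ has a row vector $v_t\in\R^d$. An unrestricted embedding is called \emph{joint}, and one with $v_{b,i}=\tau_b+\pi_i$ is called \emph{additive}. Head $j\in[k]$, where $k\ge1$, averages the vectors $v_tV_j$ over $t\in\cT(x)$, using the softmax of the scores $v_?A_jv_t^\top$. The two logits are the inner products of the sum of the heads with read-out vectors $\omega_0,\omega_1$. The output is $1$ if logit $1$ is strictly larger, and $0$ otherwise.

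\subsection{Scalar normal form}

Define the \emph{weights} $r^j_t=\exp(v_?A_jv_t^\top)$ and the \emph{values} $u^j_t=v_tV_j(\omega_1-\omega_0)^\top$. The model outputs $1$ exactly when the logit gap
\begin{equation}\label{eq:gap}
 G(x)=\sum_{j=1}^k\frac{\sum_{t\in\cT(x)}r^j_tu^j_t}{\sum_{t\in\cT(x)}r^j_t}
\end{equation}
is positive. A one-hot joint embedding realizes any positive weights and any real values. For an additive embedding, take $\tau_0=0$ and let $\tau_1,\pi_1,\dots,\pi_n,v_?$ be the standard basis of $\R^{n+2}$. Each head can then independently realize any table of the form
\begin{equation}\label{eq:additive}
 r_?=1,\qquad r_{b,i}=\gamma_i\alpha^b,\qquad u_{b,i}=u_i
 \qquad(\alpha,\gamma_i>0,\quad u_?,u_i\in\R).
\end{equation}
All our additive heads have this form.

\subsection{Stability}

\begin{definition}\label{def:stable}
Let $\overline G(x)$ be the expression~\eqref{eq:gap} with each $u^j_t$ replaced by $|u^j_t|$. For $1\le p\le\infty$, a model is \emph{$p$-stable} if
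\[
 |G(x)|>2^{-p}\,\overline G(x)\qquad\text{for every }x,
\]
where $2^{-\infty}=0$. Let $H_p(f)$ be the least number of heads in a $p$-stable joint model computing $f$, and let $H_p(n)$ be the maximum of $H_p(f)$ over $f:\{0,1\}^n\to\{0,1\}$.
\end{definition}

Equivalently, no gap vanishes or changes sign when the values are multiplied by arbitrary factors in $[1-2^{-p},1+2^{-p}]$. This is the robustness needed for floating-point evaluation with about $p$ significant bits and unbounded exponents. It differs from the precision measure of~\cite{rst}, which counts the bits of the parameters and assumes exact evaluation.

Any model can be made $\infty$-stable without changing its outputs, by subtracting a small constant from all values of one head. Thus $H_\infty(f)$ is the unrestricted head complexity, and the classes of~\cite{rst} are $\mathcal F_k=\{f:H_\infty(f)\le k\}$.

\section{The Exact Hierarchy at Fixed Arity}\label{sec:hierarchy}

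\begin{theorem}[Length of the hierarchy]\label{thm:main}
There is a constant $c\ge1$ for which the following hold.
\begin{enumerate}
\item For every $1\le p\le\infty$ and every integer $1\le k\le H_p(n)$, some $n$-bit function has $H_p(f)=k$.
\item If $n^c\le p\le\infty$, then $H_p(n)=O(2^n/(n\log n))$.
\item If $1\le p<\infty$, then $H_p(n)=\Omega(2^n/(n\log(n+p)))$.
\end{enumerate}
In particular, for fixed $c'\ge c$ and $p=n^{c'}$, the hierarchy on $n$ bits has $\Theta_{c'}(2^n/(n\log n))$ levels, and every additional head up to the last level computes a new function.
\end{theorem}

\begin{proof}
Parts 2 and 3 follow from Theorems~\ref{thm:upper} and~\ref{thm:lower} below. For part 1, we claim that $H_p(f')\le H_p(f)+1$ whenever $f$ and $f'$ differ at a single input $a$.

Take a $p$-stable model for $f$ and fix $U>3\overline G(a)$. Add a head with weight $1$ on $\cT(a)$ and weight $M$ on the other tokens. Give the query the value $\pm(n+1)U$, with the sign required by $f'(a)$, and give the other tokens value $0$. At $a$ the new gap has the required sign, and its absolute value is at least
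\[
 U-\overline G(a)>\tfrac12\bigl(U+\overline G(a)\bigr).
\]
So the new model is stable at $a$. At every other input, $G$ and $\overline G$ change by at most $(n+1)U/M$. For large $M$ this preserves the signs and the strict stability inequalities, proving the claim.

A constant function has $H_p=1$. Pass from it to a hardest function by changing one input at a time. The first function on this path with $H_p\ge k$ has $H_p=k$.
\end{proof}

\begin{corollary}[Shortest separations]\label{cor:arity}
Let $n_k$ be the least arity of a function in $\mathcal F_{k+1}\setminus\mathcal F_k$. As $k\to\infty$,
\[
 \log k+\log\log k+\log\log\log k-O(1)\ \le\ n_k\ \le\ \log k+2\log\log k+O(1).
\]
\end{corollary}

\begin{proof}
By part 1, $n_k$ is the least $n$ with $H_\infty(n)>k$. The bound $H_\infty(n)=\Omega(2^n/n^2)$ of~\cite{rst} gives the right inequality. Part 2 gives $2^{n_k}=\Omega(kn_k\log n_k)$. Hence $n_k\ge\log k$ for large $k$, and substituting this back gives the left inequality.
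\end{proof}

\section{A Universal Lower Bound for Stable Models}\label{sec:lower}

\begin{theorem}[Stable lower bound]\label{thm:lower}
For $1\le p<\infty$, all but a $2^{-2^{n-1}}$ fraction of the functions $f:\{0,1\}^n\to\{0,1\}$ satisfy
\[
 H_p(f)=\Omega\!\left(\frac{2^n}{n\log(n+p)}\right).
\]
\end{theorem}

\subsection{Two counting tools}

\begin{theorem}[Warren~\cite{warren}]\label{thm:warren}
Let $N\ge v\ge1$ and $L\ge1$. A list of $N$ real polynomials of degree at most $L$ in $v$ variables attains at most $(4eLN/v)^v$ sign vectors in $\{-1,1\}^N$.
\end{theorem}

The second tool handles the exponents. We use the fact that at most $2^v\binom{B+v}{v}$ vectors in $\Z^v$ have $\ell_1$-norm at most $B$.

\begin{lemma}[Truncated linear forms]\label{lem:forms}
Let $\mathcal A$ be a finite set of linear forms in $v$ variables, each with an integer coefficient vector of $\ell_1$-norm at most $4$. Let $P$ be a positive integer. As $z$ ranges over the points of $\Z^v$ at which all these forms are nonnegative, the vector $(\min\{a(z),P\})_{a\in\mathcal A}$ takes at most $(128(P+1))^v$ values.
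\end{lemma}

\begin{proof}
Fix an ordering of the subsets of $\mathcal A$. Given $z$, choose a linearly independent set $E\subseteq\mathcal A$, possibly empty, that maximizes $\sum_{a\in E}(P-a(z))$. Record $|E|$ and the form $\sum_{a\in E}a$. There are at most $(v+1)2^v\binom{5v}{v}\le128^v$ possible records.

Let $E'$ be the first independent set with the recorded size and sum. It is determined by the record, and it is also a maximizer. Hence $0\le a(z)\le P$ for $a\in E'$, since otherwise deleting $a$ would increase the objective. Record these integers too, in at most $(P+1)^v$ ways. They determine $a(z)$ for every $a$ in the span of $E'$. Every other $a\in\mathcal A$ has $a(z)\ge P$, since otherwise adding it to $E'$ would increase the objective.
\end{proof}

\subsection{Counting the stably computable functions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $N=2^n$ and $v=k(4n+2)$, and assume $v\le N$. We count the functions with $H_p(f)\le k$. Pad a model for $f$ to exactly $k$ heads, using zero values. Since stability is a strict inequality, we may then perturb the values so that none is zero. Write
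\[
 r^j_t=2^{e^j_t}\xi^j_t,\qquad r^j_tu^j_t=2^{g^j_t}\eta^j_t,
 \qquad e^j_t,g^j_t\in\Z,\qquad \xi^j_t,|\eta^j_t|\in(\tfrac12,1].
\]
Let $z\in\Z^v$ list the exponents. The mantissas $(\xi,\eta)$ form a point of $\R^v$.

\medskip\noindent\textbf{Step 1: Order the tokens.}\quad
For each head $j$, record an ordering of $\cT$ in which $e^j_t$ is nonincreasing. There are at most $(2n+1)^v$ records. Let $s(j,x)$ be the first token of $\cT(x)$ in this ordering. For $t\in\cT(x)$ define the linear forms
\[
 a_{x,j,t}(z)=g^j_t-e^j_{s(j,x)},\qquad b_{x,j,t}(z)=e^j_{s(j,x)}-e^j_t.
\]
The forms are determined by the record, and $b_{x,j,t}(z)\ge0$.

\medskip\noindent\textbf{Step 2: Find a largest term at each input.}\quad
A \emph{selection} chooses, for each $x$, one form $a_x$ among the $a_{x,j,t}$. Call it \emph{optimal} if it maximizes $\sum_xa_x(z)$, or equivalently if it maximizes each $a_x(z)$. Record the form $\sum_xa_x$ of an optimal selection. Its $\ell_1$-norm is at most $2N$, so there are at most $(6eN/v)^v$ records. Every selection with this sum is optimal. From now on $(a_x)$ is the first such selection in a fixed ordering, so it is determined by the records.

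Set $c_{x,j,t}=a_x-a_{x,j,t}$. These forms are nonnegative at $z$, and
\begin{equation}\label{eq:scaled}
 2^{-a_x(z)}G(x)=\sum_{j=1}^k\sum_{t\in\cT(x)}\frac{2^{-c_{x,j,t}(z)}\eta^j_t}{D^j_x},
 \qquad
 D^j_x=\sum_{t\in\cT(x)}2^{-b_{x,j,t}(z)}\xi^j_t\in[\tfrac12,n+1].
\end{equation}
One term of the double sum has $c_{x,j,t}=0$, and hence absolute value at least $1/(2n+2)$. By stability, the double sum has absolute value greater than $2^{-p}/(2n+2)$.

\medskip\noindent\textbf{Step 3: Approximate by a polynomial.}\quad
Let $P=\lceil p\rceil+2n$ and $L=(2n+2)P$. Record all the numbers $\min\{b_{x,j,t}(z),P\}$ and $\min\{c_{x,j,t}(z),P\}$. Given the earlier records, Lemma~\ref{lem:forms} leaves at most $(128(P+1))^v$ possibilities.

Substitute these truncated numbers in~\eqref{eq:scaled}. Each denominator $D$ becomes some $\widetilde D\in[\frac12,n+1]$ with $|D-\widetilde D|\le(n+1)2^{-P}$, so each term changes by at most $(4n+6)2^{-P}$. Next replace $1/\widetilde D$ by
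\[
 \frac1{n+1}\sum_{l=0}^{L-1}\Bigl(1-\frac{\widetilde D}{n+1}\Bigr)^l,
\]
which differs from it by at most $2\exp(-L/(2n+2))\le2\cdot2^{-P}$. The result is a polynomial $Q_x(\xi,\eta)$ of degree at most $L$ whose coefficients are determined by the records. There are $k(n+1)\le2^n$ terms, so the total error is at most
\[
 (4n+8)2^{n-P}<2^{-p}/(2n+2).
\]
Therefore $Q_x(\xi,\eta)$ is nonzero and has the sign of $G(x)$.

\medskip\noindent\textbf{Step 4: Count.}\quad
For each choice of records, Theorem~\ref{thm:warren} allows at most $(4eLN/v)^v$ functions. Altogether,
\[
 \log\#\{f:H_p(f)\le k\}\le O(v\log(n+p))+2v\log(N/v).
\]
Take $k=\lfloor\varepsilon N/(6n\log(n+p))\rfloor$ for a small constant $\varepsilon>0$. If $k=0$, every function has $H_p(f)>k$. Otherwise $v\le\varepsilon N/\log(n+p)$, and the right side is $O(\varepsilon\log(1/\varepsilon))N\le N/2$. In both cases all but a $2^{-N/2}$ fraction of the functions have $H_p(f)\ge k+1$.
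\end{proof}

\section{The Matching Upper Bound}\label{sec:upper}

\begin{theorem}[Universal construction]\label{thm:upper}
Every $f:\{0,1\}^n\to\{0,1\}$ is computed by an $n^{O(1)}$-stable additive model of dimension $n+2$ with $O(2^n/(n\log n))$ heads.
\end{theorem}

To keep track of stability, call a quantity \emph{moderate} if its absolute value is at most $2^{n^{O(1)}}$. Throughout the construction, $\nu=\lceil\sqrt n\,\rceil$.

\subsection{Products at one head each}\label{sec:products}

The first lemma is a quantitative instance of the linear-fractional description of additive heads in~\cite{vdrs}.

\begin{lemma}[Localized head]\label{lem:head}
Let $S,E\subseteq[n]$ be disjoint, let $w\in[0,1]^E$, and let $\phi$ be affine. For every $\delta>0$, one additive head computes
\[
 \frac{x^S\phi(x)}{1+\sum_{i\in E}w_i(1-x_i)}
\]
to within $\delta$ on the whole cube. If $1/\delta$ and the coefficients of $\phi$ are moderate, so are the values of the head.
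\end{lemma}

\begin{proof}
Write $\phi=a_0+\sum_ia_i(1-x_i)$ and $\|\phi\|=\sum_{i=0}^n|a_i|$. Put $w_i=0$ outside $E$. For $M\ge1$, use~\eqref{eq:additive} with
\[
 \alpha=M^{-2},\qquad
 \gamma_i=\begin{cases}M&i\in S,\\ w_i+1/M&i\notin S,\end{cases}
 \qquad u_?=a_0,\qquad u_i=a_i/\gamma_i.
\]
The numerator of the head is $a_0+\sum_ia_iM^{-2x_i}$. It has absolute value at most $\|\phi\|$ and is within $\|\phi\|/M^2$ of $\phi(x)$. If $x^S=0$, the denominator is at least $M$. If $x^S=1$, it is at least $1$ and is within $2n/M$ of $1+\sum_iw_i(1-x_i)$. So the error is at most $(2n+1)\|\phi\|/M$, and the values are at most $M\|\phi\|$ in absolute value. Take $M=1+(2n+1)\|\phi\|/\delta$.
\end{proof}

\begin{lemma}[Shared cancellation]\label{lem:cancel}
Let $S,E\subseteq[n]$ be disjoint, let $w_1,\dots,w_k\in[0,\infty)^E$, and let $\phi_1,\dots,\phi_k$ be affine. For every $\delta>0$, the function
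\[
 \Psi(x)=x^S\sum_{j=1}^k\phi_j(x)\sum_{y\in\binom E\nu}w_j^y\,x^y
\]
is computed to within $\delta$ on the whole cube by the sum of $k+\sum_{l<\nu}\binom{|E|}l$ additive heads. If $k$, $1/\delta$, the entries of the $w_j$, and the coefficients of the $\phi_j$ are moderate, so are the values.
\end{lemma}

\begin{proof}
By moving a scalar factor into $\phi_j$, we may assume $\sum_iw_{j,i}\le1$. Put $L_j(x)=\sum_{i\in E}w_{j,i}x_i$. For $0<\varepsilon\le\frac12$,
\[
 1-\varepsilon L_j=\kappa_j\Bigl(1+\sum_{i\in E}\frac{\varepsilon w_{j,i}}{\kappa_j}(1-x_i)\Bigr),
 \qquad\kappa_j=1-\varepsilon\sum_iw_{j,i}\ge\tfrac12.
\]
Hence Lemma~\ref{lem:head} applies to $\Psi_j=x^S\phi_j/(\nu!\,\varepsilon^\nu(1-\varepsilon L_j))$. Now
\[
 \frac1{\varepsilon^\nu(1-\varepsilon L_j)}
 =\sum_{l<\nu}\varepsilon^{l-\nu}L_j^l+L_j^\nu+\frac{\varepsilon L_j^{\nu+1}}{1-\varepsilon L_j}.
\]
The last term lies in $[0,2\varepsilon]$. On the cube, $L_j^\nu$ equals $\nu!\sum_{y\in\binom E\nu}w_j^yx^y$ plus multilinear monomials of degree less than $\nu$. Consequently there are affine functions $\psi_U$ with
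\[
 \Bigl|\,\sum_j\Psi_j(x)-\sum_{U\subseteq E,\ |U|<\nu}x^{S\cup U}\psi_U(x)-\Psi(x)\Bigr|
 \le2\varepsilon\sum_j|\phi_j(x)|.
\]
Each $\psi_U$ is a linear combination of the $\phi_j$ with coefficients in $[0,(\nu+1)\varepsilon^{-\nu}]$.

Choose $\varepsilon$ so that the right side is at most $\delta/2$. By Lemma~\ref{lem:head}, use one head for each $\Psi_j$ and one for each $-x^{S\cup U}\psi_U$, with total error at most $\delta/2$. Under the last hypothesis $1/\varepsilon$ can be taken moderate. Since $\nu\le n$, the $\nu$th power of a moderate number is moderate, and so all the values are moderate.
\end{proof}

\subsection{Sign patterns on a slice}\label{sec:slice}

The factor $\log n$ is gained in the next lemma.

\begin{lemma}[Slice lemma]\label{lem:slice}
Let $n^{0.9}\le m\le n$ and $g:\binom{[m]}\nu\times[n]\to\{-1,1\}$. For some
\[
 k=O\!\left(\binom m\nu\frac{n}{m\log n}\right)
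\]
there are vectors $w_1,\dots,w_k\in[0,\infty)^m$ and $c_1,\dots,c_k\in\R^n$, with moderate entries, such that
\[
 g(y,\beta)\sum_{j=1}^kw_j^y\,c_{j,\beta}\ge1\qquad\text{for all }y,\beta.
\]
\end{lemma}

\noindent\textbf{Proof sketch.}\quad
We define a family of subsets of the domain, called tiles. Up to a positive rescaling common to all tiles, the indicator of a tile is approximated by one product $w^yc_\beta$. A randomized procedure covers almost all of the domain by few tiles on which $g$ is constant. Each remaining set $y$ is repaired with one more product.

\noindent\emph{The full proof is in Appendix~\ref{app:slice}.}

\subsection{Assembling the model}

We need two covering facts. The first is the radius-one case of a theorem of Cooper, Ellis, and Kahng on asymmetric covering codes~\cite{cek}. The way we use the second, passing uncovered points on to a smaller block of coordinates, follows the recursive constructions of that subject.

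\begin{lemma}[Covers]\label{lem:covers}
Let $X$ be a set of size $m\ge1$.
\begin{enumerate}
\item There is a family of $O(2^m/m)$ subsets of $X$ such that every nonempty subset of $X$ is obtained from a member by adding one new element.
\item If $m\ge3\nu$, there is a family $\mathcal S$ of subsets of $X$, each of size at most $2m/3$, such that $\sum_{S\in\mathcal S}\binom{m-|S|}\nu\le9\cdot2^m$, and all but at most $2^m/4$ subsets of $X$ are obtained from a member by adding $\nu$ new elements.
\end{enumerate}
\end{lemma}

\noindent\emph{Both parts are proved in Appendix~\ref{app:covers}.}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\tilde f=2f-1$. A \emph{patch} is a nonzero homogeneous multilinear polynomial $\sum_ac_ax^a$ in which every nonzero coefficient satisfies $\tilde f(a)c_a\ge1$. It \emph{covers} the inputs $a$ with $c_a\ne0$. We cover all inputs by patches that need few heads in total.

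\medskip\noindent\textbf{Step 1: Split the coordinates.}\quad
Let $s=\lceil\log\log n\rceil$. Partition $[n]$ into $X_1,\dots,X_s,Z$ with $|X_i|=\lfloor n/2^{i+1}\rfloor$. Then $|Z|\ge n/2$ and $|X_i|=\Omega(n/\log n)$. Let $\mathcal Z$ be the family given by part 1 of Lemma~\ref{lem:covers} for $Z$, and let $\mathcal S_i$ be the family given by part 2 for $X_i$. Call the exceptional subsets of $X_i$ in part 2 \emph{missed}.

\medskip\noindent\textbf{Step 2: The main patches.}\quad
Fix $i\in[s]$. Consider any $S\subseteq[n]$ such that $S\cap X_l$ is missed for all $l<i$, $S\cap X_i\in\mathcal S_i$, and $S\cap Z\in\mathcal Z$. Put $E=X_i\setminus S$, so that $|E|\ge|X_i|/3\ge n^{0.9}$. Apply Lemma~\ref{lem:slice} to $g(y,\beta)=\tilde f(S\cup y\cup\{\beta\})$ on $\binom E\nu\times[n]$. Then
\[
 x^S\sum_j\Bigl(\sum_{\beta\in Z\setminus S}c_{j,\beta}x_\beta\Bigr)\sum_{y\in\binom E\nu}w_j^yx^y
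\]
is a patch. It covers all inputs $S\cup y\cup\{\beta\}$ with $y\in\binom E\nu$ and $\beta\in Z\setminus S$.

We have $n/|E|=O(2^i)$ and $\sum_{l<\nu}\binom{|E|}l=O(\nu/|E|)\binom{|E|}\nu$. By Lemma~\ref{lem:cancel}, any multiple of this patch can therefore be approximated with $O\bigl(\binom{|E|}\nu2^i/\log n\bigr)$ heads. Summing over $S$ gives
\[
 4^{-(i-1)}\cdot9\cdot2^{n-|Z|}\cdot|\mathcal Z|\cdot O\Bigl(\frac{2^i}{\log n}\Bigr)
 =O\Bigl(2^{-i}\frac{2^n}{n\log n}\Bigr)
\]
heads. The sum over $i$ is $O(2^n/(n\log n))$.

\medskip\noindent\textbf{Step 3: The remaining inputs.}\quad
An input $a$ is now covered unless $a\cap Z=\varnothing$ or all the sets $a\cap X_i$ are missed. For each $a$ with $a\cap Z=\varnothing$, use the patch $\tilde f(a)x^a$. For each $S$ with $S\cap Z\in\mathcal Z$ and all $S\cap X_i$ missed, use the patch
\[
 x^S\sum_{\beta\in Z\setminus S}\tilde f(S\cup\{\beta\})x_\beta.
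\]
Here and in Step 2 we may assume $Z\notin\mathcal Z$, so the sums over $\beta$ are nonempty. By Lemma~\ref{lem:head}, each of these patches needs one head. Their number is at most $2^{n/2}+4^{-s}\,O(2^n/n)=O(2^n/(n\log^2n))$. Every input is now covered.

\medskip\noindent\textbf{Step 4: Give priority to higher degrees.}\quad
Let $\Gamma-1$ be the sum of the absolute values of all coefficients of all patches. This number is moderate. Set
\[
 F=\sum_{\text{patches }\Psi}\Gamma^{\deg\Psi}\,\Psi.
\]
Consider an input $a$ of Hamming weight $l$. Patches of degree greater than $l$ vanish at $a$. A patch of degree $l$ takes the value of its coefficient $c_a$, and at least one of these is nonzero. Hence $\tilde f(a)F(a)\ge1$ if $l=0$, and otherwise
\[
 \tilde f(a)F(a)\ge\Gamma^l-\Gamma^{l-1}(\Gamma-1)\ge1.
\]
Approximate the scaled patches by Lemmas~\ref{lem:head} and~\ref{lem:cancel}, dividing a total error of $\frac12$ equally among them. The resulting additive model has $O(2^n/(n\log n))$ heads and satisfies $\tilde f(x)G(x)\ge\frac12$ everywhere. Its values are moderate, so $\overline G$ is moderate and the model is $n^{O(1)}$-stable.
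\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} uses additive heads and Theorem~\ref{thm:lower} allows joint ones. At polynomial precision, the head complexity of almost every function is therefore $\Theta(2^n/(n\log n))$ under either embedding.
\end{remark}

\section{Conclusion}

On $n$ bits and at polynomial precision, each additional head computes new functions until there are $\Theta(2^n/(n\log n))$ heads, at which point every function is computable. Two questions remain.

\paragraph{Unbounded precision.} We know only that $H_\infty(n)$ lies between $\Omega(2^n/n^2)$ and $O(2^n/(n\log n))$. Theorem~\ref{thm:lower} constrains any further improvement of the construction. Using $o(2^n/(n\log n))$ heads requires superpolynomial $p$, and using $O(2^n/n^2)$ heads requires $p=2^{\Omega(n)}$. Can cancellations of such depth save heads?

\paragraph{Explicit witnesses.} Parity gives explicit functions at the first $n$ levels. Our functions at the higher levels come from counting, and the problem from~\cite{rst} of finding an explicit function with exponential unrestricted head complexity is not addressed here.

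\section{Related Work}

\paragraph{Head count and precision.} Tesfaye et al.~\cite{twoheads} separate two heads from one. Kozachinskiy, Steifer, and Wa\l\k{e}ga~\cite{ksw} and Hsu~\cite{hsu} prove lower bounds for parity with nonlinear read-outs. Mahdavi, Liao, and Thrampoulidis~\cite{mahdavi} study how memorization grows with the number of heads, and Chakrabarti, Pitassi, and Alman~\cite{cpa} study tradeoffs between precision and expressivity.

\paragraph{Worst-case synthesis.} Cutting a truth table into pieces of logarithmic size and reusing their patterns goes back to Lupanov~\cite{lupanov}. Our tiles resemble the block-diagonal pieces in the matrix decompositions of Pudl\'ak and R\"odl~\cite{pr}. Hajnal, Liu, and Tur\'an~\cite{hlt} use a covering of the cube to save a factor $n$ in nearest-neighbor representations. Extracting a high-order term by cancelling the lower-order ones is a standard device in border complexity; see, for example,~\cite{kumar}.

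\paragraph{Polyhedral tools.} The chains in Appendix~\ref{app:slice} are faces of the classical regular triangulation of the hypersimplex studied by Stanley, Sturmfels, and Lam and Postnikov; see~\cite{lp}. Lemma~\ref{lem:chain} is a known property of that triangulation, which we reprove in the form we need. Step 2 of the lower bound uses the familiar fact that a linear function is maximized on a Minkowski sum by maximizing it on each summand~\cite{gs}.

\appendix
\section{Deferred Proofs}

\subsection{The slice lemma}\label{app:slice}

Fix $m$ with $n^{0.9}\le m\le n$. Let $\rho$ be the power of two in $[n^{1/10},2n^{1/10})$, and put
\[
 q=\lceil n/\rho\rceil,\qquad\ell=\lfloor m/(4\rho)\rfloor.
\]
For large $n$ we have
\begin{equation}\label{eq:params}
 \rho^2\le q\le2n/\rho,\qquad\ell\rho\ge m/5,\qquad\rho\nu/m=o(1),\qquad\nu/\rho^3\ge n^{1/5}/8.
\end{equation}
Extend $g$ arbitrarily to $\Omega=\binom{[m]}\nu\times[q\rho]$. Partition $[q\rho]$ into blocks $B_1,\dots,B_q$ of size $\rho$, and let $J(\beta)$ be the index of the block containing $\beta$. For $a\in[\rho]$, \emph{segment} $a$ is the interval $\{4\ell(a-1)+1,\dots,4\ell a\}$ of $[m]$. Set $\lambda_i=\rho+a$ if $i$ is an odd element of segment $a$, and $\lambda_i=0$ for all other $i\in[m]$. Write $\lambda(y)=\sum_{i\in y}\lambda_i$.

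\subsubsection*{Chains and tiles}

For $y\subseteq[m]$ and $0\le i\le m$, let $h_y(i)=|y\cap[i]|$. A \emph{chain} is a family $T=\{y_0,\dots,y_e\}\subseteq\binom{[m]}\nu$ such that
\[
 h_{y_0}-h_{y_j}=\one_{E_j}\quad\text{for some sets}\quad\varnothing=E_0\subseteq E_1\subseteq\dots\subseteq E_e\subseteq[m].
\]

\begin{lemma}\label{lem:chain}
Let $T$ be a chain. For each interval $I\subseteq[m]$, let $\alpha_I$ and $\alpha'_I$ be the minimum and maximum of $|y\cap I|$ over $y\in T$. Then, for $y\subseteq[m]$,
\[
 D_T(y)=\sum_I\bigl(|y\cap I|-\alpha_I\bigr)\bigl(|y\cap I|-\alpha'_I\bigr)
\]
is a nonnegative integer, and it is zero exactly when $y\in T$.
\end{lemma}

\begin{proof}
Put $d_y=h_{y_0}-h_y$. For $I=\{i+1,\dots,i'\}$ we have $|y\cap I|=|y_0\cap I|+d_y(i)-d_y(i')$. Since the $E_j$ are nested, $\one_{E_j}(i)-\one_{E_j}(i')$ cannot take both values $1$ and $-1$ as $j$ varies. So $\alpha'_I-\alpha_I\le1$. Every summand is therefore a nonnegative integer and vanishes on $T$.

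Suppose $D_T(y)=0$. Then for all $i,i'\in\{0,\dots,m\}$, the number $d_y(i)-d_y(i')$ equals $\one_{E_l}(i)-\one_{E_l}(i')$ for some $l$. Taking $i'=0$ shows that $d_y=\one_E$ for some $E\subseteq E_e$. If $E$ is empty, then $y=y_0$. Otherwise let $j$ be least with $E\subseteq E_j$, and choose $i'\in E\setminus E_{j-1}$. For $i\in E_j$, every $E_l$ that contains $i'$ contains $i$, so $d_y(i)\ge d_y(i')=1$. Hence $E=E_j$ and $y=y_j$.
\end{proof}

A \emph{tile} is a subset of $\Omega$ of the form
\[
 \{(y,\beta):y\in T,\ \beta\in P,\ J(\beta)-\lambda(y)=\sigma\},
\]
where $T$ is a chain, $P\subseteq[q\rho]$, and $\sigma\in\Z$. The empty set is a tile. Define
\[
 V(y,\beta)=\sum_I|y\cap I|^2+\bigl(J(\beta)-\lambda(y)\bigr)^2\ge0,
\]
where $I$ again ranges over the intervals of $[m]$. This function does not depend on any tile.

\begin{lemma}[One product per tile]\label{lem:tile}
For every nonempty tile there are nonnegative vectors $w,c$ with moderate entries such that $2^{-2nV(y,\beta)}w^yc_\beta$ equals $1$ on the tile and lies in $[0,2^{-2n}]$ on the rest of $\Omega$.
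\end{lemma}

\begin{proof}
Let $D(y,\beta)=D_T(y)+(J(\beta)-\lambda(y)-\sigma)^2$. By Lemma~\ref{lem:chain}, the function $\one_P(\beta)2^{-2nD(y,\beta)}$ takes the required values. Expanding the products gives
\[
 D(y,\beta)=V(y,\beta)-\sum_{i\in y}a_i-a'_\beta
\]
for integers $a_i,a'_\beta$. These have absolute value $n^{O(1)}$, because a nonempty tile has $|\sigma|=O(n^2)$. Take $w_i=2^{2na_i}$ and $c_\beta=\one_P(\beta)2^{2na'_\beta}$.
\end{proof}

\subsubsection*{A random tile inside a given set}

Call $y\in\binom{[m]}\nu$ \emph{typical} if every arithmetic progression $W\subseteq[m]$ with $\ell$ terms and difference $2$ satisfies
\[
 |y\cap W|\ge(1-1/\rho)\,\nu\ell/m.
\]
We use the Chernoff bound $\Pr[Y\le(1-\varepsilon)\mathbb EY]\le\exp(-\varepsilon^2\mathbb EY/2)$, valid for binomial and hypergeometric $Y$~\cite{hoeffding}. Together with~\eqref{eq:params}, it shows that the fraction of atypical sets is at most $m\exp(-\nu/(10\rho^3))\le n^{-2}$.

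A \emph{cell} is a pair $(y,J)\in\binom{[m]}\nu\times[q]$, and its \emph{entries} are the points of $\{y\}\times B_J$. For $C\subseteq\Omega$, write $C_{y,J}=\{\beta\in B_J:(y,\beta)\in C\}$.

\begin{lemma}[Random tile]\label{lem:random}
Let $C\subseteq\Omega$, and let $1\le s\le\theta\le\rho$ be integers with $\binom\theta s/\binom\rho s\ge1/\rho$. Call a cell \emph{heavy} if $|C_{y,J}|\ge\theta$. There is a random tile, always contained in $C$, with the following property. For each heavy cell $(y,J)$ with $y$ typical, the tile contains $s$ entries of that cell with probability at least
\[
 \eta:=\frac{m}{270\,q\binom m\nu}.
\]
\end{lemma}

\begin{proof}
Choose the following uniformly and independently: a set $R\in\binom{[m]}{\nu-\rho}$, offsets $o_1,\dots,o_\rho\in[\ell]$, an integer $J_0\in\{1-2q,\dots,q\}$, and a \emph{pattern} $P_J\in\binom{B_J}s$ for each $J\in[q]$.

\medskip\noindent\textbf{Step 1: States.}\quad
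A \emph{state} is a pair $(t,U)$ with $t\in\{0,\dots,\ell-1\}$ and $U\subseteq[\rho]$. It places a marker in each segment $a$, at position
\[
 z_a(t,U)=4\ell(a-1)+2o_a+2t+\one_U(a).
\]
This position is odd exactly when $a\in U$. Put $\Lambda(U)=\sum_{a\in U}(\rho+a)$, so $0\le\Lambda(U)\le2\rho^2\le2q$. The state is \emph{valid} if no marker lies in $R$ and $J_0+\Lambda(U)\in[q]$. A valid state has the cell
\[
 (y,J)=\bigl(R\cup\{z_1(t,U),\dots,z_\rho(t,U)\},\ J_0+\Lambda(U)\bigr).
\]
Different valid states have different sets $y$. All of them satisfy $J-\lambda(y)=J_0-\lambda(R)$.

\medskip\noindent\textbf{Step 2: Walks.}\quad
For each $t$, run a walk from $U_0=\varnothing$ for $\rho/2$ steps. At step $i$, the \emph{candidates} are the states $(t,U_{i-1}\cup\{a\})$ with $a\notin U_{i-1}$. Flag candidates as follows, using a fresh coin for each.
\begin{itemize}
\item If the candidate is valid and its cell $(y,J)$ is heavy, flag it when $P_J\subseteq C_{y,J}$ and a coin with success probability $\binom\rho s\big/\bigl(\rho\binom{|C_{y,J}|}s\bigr)$ succeeds. This number is at most $1$ by hypothesis.
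\item Otherwise, flag it with probability $1/\rho$.
\end{itemize}
Choose $(t,U_i)$ uniformly among the flagged candidates, or among all candidates if none is flagged. \emph{Keep} the chosen state if it is flagged, is valid, and has a heavy cell.

List the kept states of all walks in lexicographic order of $(t,i)$. Along this list, no marker moves left or leaves its segment. If the first kept state has set $y_0$ and markers $z_a$, and a later one has set $y$ and markers $z'_a$, then $h_{y_0}-h_y$ is the indicator of the disjoint union $\bigcup_a[z_a,z'_a)$. So the sets of the kept states, if there are any, form a chain $T$. Output the tile given by $T$, $P=\bigcup_JP_J$, and $\sigma=J_0-\lambda(R)$, or the empty tile if nothing is kept. This tile is the union of $\{y\}\times P_J$ over the cells $(y,J)$ of the kept states. In particular it lies in $C$.

\medskip\noindent\textbf{Step 3: Each walk is unbiased.}\quad
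Fix $t$, and condition on $R$, the offsets, and $J_0$. The candidates at step $i$ have distinct values of $\Lambda$, all lying in
\[
 \bigl(\Lambda(U_{i-1})+\rho,\ \Lambda(U_{i-1})+2\rho\bigr].
\]
Since $\Lambda(U_i)>\Lambda(U_{i-1})+\rho$, the candidates at the next step have larger values than all of these. Thus a single walk never examines a pattern twice. Given the earlier steps of this walk, the flags at step $i$ are therefore independent, and each has probability exactly $1/\rho$.

There are more than $\rho/2$ candidates, so some candidate is flagged with probability at least $1-e^{-1/2}>\frac13$. By symmetry among the elements of $[\rho]$, every $U$ of size $i$ satisfies
\begin{equation}\label{eq:walk}
 \Pr\bigl[U_i=U\text{ and }(t,U)\text{ is flagged}\bigm|R,o,J_0\bigr]\ge\frac13\binom\rho i^{-1}.
\end{equation}
Different walks share their patterns, but we will not need independence between them.

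\medskip\noindent\textbf{Step 4: Each typical cell is reached.}\quad
Fix a heavy cell $(y,J)$ with $y$ typical, and fix a state $(t,U)$. The markers of this state are independent, and marker $a$ is uniform on a progression $W_a$ with $\ell$ terms and difference $2$. The state is valid with cell $(y,J)$ exactly when all its markers lie in $y$, the set $R$ is the rest of $y$, and $J_0=J-\Lambda(U)$. This value of $J_0$ is in the allowed range. Since $\binom m\nu/\binom m{\nu-\rho}\ge((m-\nu)/\nu)^\rho$, the probability of this event is
\[
 \frac1{3q}\binom m{\nu-\rho}^{-1}\prod_{a=1}^\rho\frac{|y\cap W_a|}\ell
 \ \ge\ \frac{(1-1/\rho)^\rho(1-\nu/m)^\rho}{3q\binom m\nu}
 \ \ge\ \frac1{9q\binom m\nu}.
\]
The last inequality holds because the numerator tends to $1/e$ by~\eqref{eq:params}.

This event depends only on $R$, the offsets, and $J_0$. By~\eqref{eq:walk}, for $1\le|U|\le\rho/2$ the state $(t,U)$ is therefore kept with cell $(y,J)$ with probability at least $\bigl(27q\binom m\nu\binom\rho{|U|}\bigr)^{-1}$. These events are disjoint for different states, by Step 1. Summing over them gives probability at least $\ell\rho/\bigl(54q\binom m\nu\bigr)\ge\eta$.
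\end{proof}

\subsubsection*{Covering by tiles}

\begin{lemma}\label{lem:tiling}
For every $C\subseteq\Omega$ there are $O\bigl(\binom m\nu n/(m\log n)\bigr)$ tiles contained in $C$ such that, for all but at most a $1/n$ fraction of the sets $y$, they cover every point $(y,\beta)\in C$.
\end{lemma}

\begin{proof}
Proceed in phases $j=1,\dots,\log\rho$, with
\[
 \theta_j=\rho2^{-j},\qquad
 s_j=\max\Bigl\{1,\Bigl\lfloor\frac{\log\rho}{3j}\Bigr\rfloor\Bigr\},\qquad
 \mu_j=\frac{2\theta_j}{s_j}+24\ln n.
\]
The pair $(s_j,\theta_j)$ satisfies the hypotheses of Lemma~\ref{lem:random}. This is immediate if $s_j=1$. Otherwise $j\le(\log\rho)/6$, so $\theta_j\ge\rho^{5/6}\ge s_j$, and
\[
 \binom{\theta_j}{s_j}\Big/\binom\rho{s_j}\ge\Bigl(\frac{\theta_j}{e\rho}\Bigr)^{s_j}\ge2^{-3js_j}\ge\frac1\rho.
\]
In phase $j$, draw $\lceil\mu_j/\eta\rceil$ tiles in succession. Each is drawn by applying Lemma~\ref{lem:random}, with fresh randomness, to the part of $C$ that is still uncovered.

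Consider a cell with typical $y$ that starts phase $j$ with at most $2\theta_j$ uncovered points of $C$. This holds for every cell when $j=1$. While the cell is heavy, each draw covers $s_j$ more of these points with conditional probability at least $\eta$. If the cell is still heavy at the end of the phase, then it was heavy throughout, and at most $\theta_j/s_j\le\mu_j/2$ draws succeeded. By comparison with a binomial variable of mean at least $\mu_j$, this has probability at most $e^{-\mu_j/8}\le n^{-3}$. Otherwise the cell ends the phase with fewer than $\theta_j$ uncovered points, as the next phase requires. In the last phase $\theta_j=1$, so none remain.

A typical $y$ thus retains an uncovered point with probability at most $q(\log\rho)n^{-3}\le n^{-2}$. Including the atypical sets, some outcome leaves at most a $2n^{-2}\le1/n$ fraction of the sets $y$ unfinished.

Finally, $s_j\ge(\log\rho)/(6j)$ gives
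\[
 \sum_j\mu_j\le\frac{12\rho}{\log\rho}\sum_{j\ge1}j2^{-j}+O(\log^2n)=O\Bigl(\frac\rho{\log n}\Bigr).
\]
The number of tiles is therefore $O(\rho/(\eta\log n))$. Since $q\rho\le2n$, this is the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
Apply Lemma~\ref{lem:tiling} to $g^{-1}(1)$ and to $g^{-1}(-1)$. For each nonempty tile, take the product from Lemma~\ref{lem:tile} and multiply $c$ by twice the value of $g$ on the tile. Let $F(y,\beta)$ be the sum of these products. There are fewer than $2^n$ tiles, so at every covered point
\[
 g(y,\beta)F(y,\beta)\ge2\cdot2^{2nV(y,\beta)}\bigl(1-2^n\cdot2^{-2n}\bigr)\ge1.
\]
At most $\frac2n\binom m\nu$ sets $y$ have an uncovered point. For each of them, add the product with $w=\one_y$ and $c_\beta=g(y,\beta)-F(y,\beta)$. It vanishes on every other $\nu$-set and makes the sum equal to $g(y,\beta)$ on $y$. All entries are moderate, and the number of products remains $O\bigl(\binom m\nu n/(m\log n)\bigr)$. Restricting $\beta$ to $[n]$ completes the proof.
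\end{proof}

\subsection{The two covers}\label{app:covers}

\begin{proof}[Proof of Lemma~\ref{lem:covers}]
\emph{Part 1.} Let $\kappa(m)2^m$ be the least size of such a family, so $\kappa(m)\le1$. For $m\ge8$, split $X$ into $X'$ and $X''$ of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Put each subset of $X'$ in $\mathcal R$ independently with probability $8/m$. Let $\mathcal M$ consist of the subsets of $X'$ that are not obtained from a member of $\mathcal R$ by adding one new element. A set $x$ lies in $\mathcal M$ with probability $(1-8/m)^{|x|}$, so the expected density of $\mathcal M$ is $(1-4/m)^{|X'|}\le e^{-2}$.

Take all $S\subseteq X$ of the following three kinds: those with $S\cap X'\in\mathcal R$; those with $S\cap X'\in\mathcal M$ and $S\cap X''$ in a fixed optimal family for $X''$; and those contained in $X'$. The first two kinds handle every subset that meets $X''$, and the third handles the other nonempty subsets. Taking expectations,
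\[
 \kappa(m)\le8/m+e^{-2}\kappa(\lfloor m/2\rfloor)+2^{-\lfloor m/2\rfloor}.
\]
Since $\lfloor m/2\rfloor\ge m/3$ and $3e^{-2}<1$, induction gives $\kappa(m)=O(1/m)$.

\emph{Part 2.} Put each $S$ with $|S|\le2m/3$ in $\mathcal S$ independently with probability $\min\{1,3/\binom{|S|+\nu}\nu\}$. A set $x$ with $|x|\ge\nu$ has $\binom{|x|}\nu$ subsets of size $|x|-\nu$, so in expectation it is obtained from at most $3$ members. Hence $\sum_{S\in\mathcal S}\binom{m-|S|}\nu$ has expectation at most $3\cdot2^m$.

If $\nu\le|x|\le2m/3$, then $x$ is obtained from no member with probability at most $e^{-3}$. Since $m\ge3\nu$, the other sizes account for an $o(1)$ fraction of the sets. The expected number of exceptional sets is thus at most $2^m/12$. By Markov's inequality, each of the two required bounds fails with probability at most $\frac13$, so some family satisfies both.
\end{proof}

\end{document}
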